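# Rule Ensemble Learning is Hard Even with Quasi-Polynomially Many Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule ensemble is a weighted vote of conjunctions. Rule Ensemble Learning (REL) seeks an accurate ensemble with few rules. Efficient methods either search greedily or replace the number of rules by a tractable regularizer. We ask whether any efficient method can guarantee an ensemble that is not much larger than necessary, and show that none can. First, given $m$ examples that are classified perfectly by $m^{\gamma}$ rules, it is NP-hard under randomized reductions to find $m^{1-\gamma}$ rules, of any lengths and with any real weights, whose training error is below $1/2-\gamma$. This is essentially optimal, since $m$ rules memorize the data. The main technical contribution is a much larger lower bound on running time. Unless SAT has subexponential-time randomized algorithms, a learner that outputs rule ensembles cannot learn DNF formulas on $n$ attributes in time $2^{n^{1/(\log\log n)^c}}\mathrm{poly}(1/\epsilon)$, for an absolute constant $c$. In this time it also cannot improve by a constant on the zero predictor under any convex margin loss, even when a single rule is correct on 99% of the data.

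## 1. Introduction

Rule ensembles (Cohen & Singer, 1999; Friedman & Popescu, 2008) are valued because a small one can be read. They are also very general. Formulas in disjunctive normal form (DNF), decision lists, random forests, boosted trees and sparse polynomial threshold functions are all rule ensembles.

Jawanpuria et al. (2011) pose REL as the search for a small set of simple rules that generalizes well. They generalize Hierarchical Kernel Learning (Bach, 2009) and minimize a regularized hinge loss over the whole lattice of conjunctions. Their running time is polynomial in the size of the final active set, which contains every sub-conjunction of every selected rule. They set aside the sparsest member of their family of regularizers as intractable. This leaves a basic question open. If a small accurate ensemble exists, can some regularizer, or some entirely different algorithm, efficiently find an accurate ensemble that is only polynomially larger?

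Earlier NP-hardness results restrict the output much more severely. They concern a single conjunction (Feldman et al., 2009), a constant number of terms (Pitt & Valiant, 1988; Khot & Saket, 2008), a halfspace (Feldman et al., 2012), or a threshold function of constant degree (Bhattacharyya et al., 2018). The closest result is that of Alekhnovich et al. (2008). It allows any polynomial size, but the output must be a disjunction of halfspaces, so rules cannot cancel one another. Lower bounds for unrestricted outputs use average-case or cryptographic assumptions and are at most quasi-polynomial (Daniely & Shalev-Shwartz, 2016; Vardi, 2026). The sign-rank bound of Razborov & Sherstov (2010) is far larger, but applies only to features fixed before the data are seen. On the positive side, Klivans & Servedio (2004) learn polynomial-size DNF by rule ensembles in time $2^{\tilde O(n^{1/3})}$.

We answer the question negatively, with no restriction on the lengths or weights of the rules. We then raise the lower bound to $2^{n^{1/(\log\log n)^c}}$, and to $2^{n^{\Omega(1)}}$ under the sliding scale conjecture. To the best of our knowledge, no time lower bound above quasi-polynomial was known even for learners that must output a DNF of unrestricted size.

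The proofs encode a bit so that rules can read it if a given formula is satisfiable, while otherwise each rule rarely notices it. In the second case a large ensemble behaves like a low-degree polynomial in the encoded bits. Classical lower bounds on degree then become lower bounds on running time.

Several ingredients are borrowed. The passage from degree to number of terms by a random restriction is due to Krause & Pudlák (1997). Products of colouring instances were used by Alekhnovich et al. (2008), and parity amplification by Koch et al. (2023). Our second encoding uses a list-decoding argument as in Dinur & Safra (2004). Hirahara (2022) combined that argument with secret sharing to prove hardness of learning short programs.

Section 2 fixes the model. Section 3 introduces the encodings and settles the polynomial regime. Section 4 proves the larger lower bounds. Section 5 discusses short rules and compares our bounds with known algorithms, and Section 6 concludes.

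## 2. Rule Ensemble Learning

Inputs are $\mathbf x\in\{0,1\}^n$ and labels are $y\in\{-1,1\}$. The basic propositions are $x_j=0$ and $x_j=1$. A *rule* $\phi$ is a conjunction of basic propositions, viewed as a $\{0,1\}$-valued function. An *ensemble* on a rule set $\mathcal W$ is a function

$$h(\mathbf x)=\sum_{\phi\in\mathcal W}f_\phi\,\phi(\mathbf x)-b,\qquad f_\phi,b\in\mathbb R .$$

It predicts $1$ if $h(\mathbf x)>0$ and $-1$ otherwise. Its *error* $\mathrm{err}(h)$ is the probability of a wrong prediction. A DNF is the case where all $f_\phi=1$ and $b=1/2$, and a single rule is treated as a DNF with one term.

A *convex loss* is a convex function $l:\mathbb R\to[0,\infty)$, normalized so that $l(0)=1$. The *risk* of $h$ is $\mathbb E\,l(y\,h(\mathbf x))$, so the zero predictor has risk $1$. This covers the hinge, logistic, exponential, absolute and squared losses.

A *learner* is a randomized algorithm that draws independent examples from an arbitrary distribution and meets its guarantee with probability at least $2/3$. It lists its rules explicitly. Its running time therefore bounds both the number of rules and the number of examples drawn.

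Section 4 uses the following hypothesis, which is weaker than the randomized exponential time hypothesis.

**(H)** For some $\beta>0$, no bounded-error randomized algorithm decides satisfiability of formulas of length $N$ in time $O(2^{N^\beta})$.

## 3. Hardness for Ensembles of Polynomial Size

An *encoding* is a distribution on pairs $(u^0,u^1)$ of strings in $\{0,1\}^{n_0}$. The string $u^a$ stands for the bit $a$. A rule $\phi$ *separates* the pair if $\phi(u^0)\ne\phi(u^1)$. The encoding is *$\sigma$-opaque* if every rule separates the pair with probability at most $\sigma$.

To encode $z\in\{0,1\}^M$ in $k$ copies, draw $kM$ independent pairs $(u_{ji}^0,u_{ji}^1)$, for $j\le k$ and $i\le M$. We call this collection the *key* $\mathbf u$. Put

$$X_{\mathbf u}(z)=\big(u_{ji}^{z_i}\big)_{j\le k,\ i\le M}\in\{0,1\}^n,\qquad n=kMn_0 .$$

For a distribution $\mu$ on labelled points $(z,y)$, let $\mathcal D$ be the distribution of $(X_{\mathbf u}(z),y)$. Every example uses a fresh key, independent of $(z,y)$.

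A rule on $\{0,1\}^n$ is a product of $kM$ rules, one on each block. Call a block *live* if its factor separates its pair. Fix an integer $d$. A rule set $\mathcal W$ *collapses* under $\mathbf u$ if each of its rules has fewer than $d$ live blocks. Let $\mathrm{col}(\mathcal W)$ be the probability of this event.

**Lemma 1.** *If $\mathcal W$ collapses under $\mathbf u$, then $\phi(X_{\mathbf u}(z))$ depends on fewer than $d$ bits of $z$ for each $\phi\in\mathcal W$. Hence $h(X_{\mathbf u}(z))$ is a polynomial in $z$ of degree less than $d$, for every ensemble $h$ on $\mathcal W$. If the encoding is $\sigma$-opaque, then*

$$1-\mathrm{col}(\mathcal W)\le|\mathcal W|\,(kM\sigma)^d. \tag{1}$$

*Proof.* The factor on a block that is not live is constant in $z$, and the factor on a live block depends on one bit. For a fixed rule, the blocks are live independently, each with probability at most $\sigma$. A union bound over the rules and the sets of $d$ blocks gives (1). □

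Algorithm 1 uses a learner to test an encoding. It never looks at the weights, which is why they may be arbitrary. By (1), it accepts a $\sigma$-opaque encoding with probability at most $R(kM\sigma)^d$, whatever the learner does.

> **Algorithm 1** Collapse Test
>
> **Input:** An encoding, a distribution $\mu$, integers $k,d,R$, and a learner.
>
> 1. Run the learner on examples from $\mathcal D$. Reject if it returns no rule set $\mathcal W$ within $R$ steps.
> 2. Draw a fresh key $\mathbf u$.
>
> **Output:** Accept if and only if $\mathcal W$ does not collapse under $\mathbf u$.

Our first encoding comes from a graph $G$ on $\{1,\dots,N\}$ with independence number $\alpha(G)$. Let $\mathbf e_v$ be the $v$th unit vector. Let $\mathbf w_v$ be the indicator vector of the neighbours of $v$ that are smaller than $v$. Choose $v$ uniformly and set

$$u^a=\big(\mathbf e_v,\ \ \mathbf w_v+a\,\mathbf e_v,\ \ \mathbf w_v+(1-a)\,\mathbf e_v\big)\in\{0,1\}^{3N}. \tag{2}$$

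**Lemma 2.** *The encoding (2) is $4\alpha(G)/N$-opaque. For each independent set $I$ and bit $a'$, there is a rule $\psi_{I,a'}$ that holds on $u^a$ exactly when $v\in I$ and $a=a'$.*

*Proof.* The rule $\psi_{I,0}$ requires the first part to vanish outside $I$ and the second part to vanish on $I$. The rule $\psi_{I,1}$ uses the third part in place of the second. They act as claimed because $\mathbf w_v$ vanishes on $I$ when $v\in I$.

Now suppose that $\phi$ separates the pair of $v$. Then $\phi$ accepts one of the two strings, and it has a proposition on coordinate $v$ of the second or third part. Assign $v$ one of four types, according to the part and the required value of one such proposition.

Let $v'<v$ be separated vertices of the same type. The required value cannot be $1$, because both strings of $v'$ are $0$ at coordinate $v$ of that part, so $\phi$ would reject both. If the required value is $0$, then $\mathbf w_v$ must vanish at $v'$, so $v$ and $v'$ are not adjacent. Each type is thus an independent set, and at most $4\alpha(G)$ vertices are separated. □

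We label the encoded bits by their parity. The next lemma is due to Aspnes et al. (1994), and we recall its proof.

**Lemma 3.** *Let $1\le d\le M$. The prediction of a polynomial $P$ of degree less than $d$ differs from the parity label $y(z)$ on at least a fraction $1/2-d/\sqrt M$ of $\{0,1\}^M$.*

*Proof.* Lower the constant term slightly, so that $P$ has no zeros on the cube and its predictions are unchanged. Let $r=\lfloor (M-d)/2\rfloor$. Suppose that $P$ errs on fewer than $\sum_{i\le r}\binom Mi$ points. Then some nonzero multilinear polynomial $Q$ of degree at most $r$ vanishes on all of them, and so $\sum_z y(z)P(z)Q(z)^2>0$. This is impossible, since parity is orthogonal to all polynomials of degree less than $M$.

Finally, $2^{-M}\sum_{i\le r}\binom Mi\ge 1/2-d/\sqrt M$. Indeed, at most $d$ integers lie in $(r,M/2]$, and every binomial probability is at most $1/\sqrt M$. □

We use the following hardness result (Feige & Kilian, 1998; derandomized by Zuckerman, 2007). For every $\kappa>0$, it is NP-hard to distinguish $N$-vertex graphs of chromatic number at most $N^\kappa$ from those with $\alpha(G)\le N^\kappa$.

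**Theorem 1.** *Fix $\gamma\in(0,1/2)$. Given $m$ examples with at most $m^\gamma$ attributes, it is NP-hard under randomized reductions to distinguish the following cases.*

*(a) Some DNF with at most $m^\gamma$ rules has training error zero.*

*(b) Every ensemble with at most $m^{1-\gamma}$ rules has training error at least $1/2-\gamma$.*

*Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no learner running in time $\mathrm{poly}(n,s)$ returns an ensemble of error at most $1/2-\gamma$ whenever the labels are given by a DNF with $s$ rules.*

*Proof.* Take an integer constant $d\ge2/\gamma$, and put $M=\lceil(4d/\gamma)^2\rceil$, $\kappa=1/M$, $k=1$ and $R=N^{d-2}$. Use the encoding (2), so that $n=3MN$. Let $\mu$ be uniform on $\{0,1\}^M$ with parity labels. By Lemmas 1 and 3, every ensemble $h$ on $\mathcal W$ satisfies

$$\mathrm{err}(h)\ge\mathrm{col}(\mathcal W)\,(1/2-\gamma/4). \tag{3}$$

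Suppose that $G$ has a colouring with at most $N^\kappa$ colours. For each positively labelled $z$ and each tuple $(I_1,\dots,I_M)$ of colour classes, form the rule that applies $\psi_{I_i,z_i}$ to block $i$, for all $i$. By Lemma 2, the disjunction of these rules has error zero. It has at most $2^MN$ rules.

Suppose instead that $\alpha(G)\le N^\kappa$. If $|\mathcal W|\le R$, then (1) gives

$$1-\mathrm{col}(\mathcal W)\le N^{d-2}\big(4MN^{\kappa-1}\big)^d\le(4M)^d/N. \tag{4}$$

By (3), every ensemble with at most $R$ rules has error at least $1/2-\gamma/2$ when $N$ is large.

Now draw $m=N^d$ examples. Then $m^{1-\gamma}\le R$, and $m^\gamma\ge N^2\ge\max(n,2^MN)$ for large $N$. There are at most $4^n$ rules, and halfspaces in $\mathbb R^R$ have VC dimension $R+1$. So ensembles with at most $R$ rules label any $2m$ points in at most $4^{nR}(2m+1)^{R+1}=\exp(o(m))$ ways. By the inequality of Vapnik & Chervonenkis (1971), with probability $1-o(1)$ all their training errors are within $\gamma/2$ of their errors. This proves the first claim.

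For the second claim, choose $d$ so large that the learner halts within $R$ steps when $n=3MN$ and $s\le2^MN$. Run Algorithm 1. If $\alpha(G)\le N^\kappa$, it accepts with probability $o(1)$, by (4). In the colourable case, a successful output has $1-\mathrm{col}(\mathcal W)\ge\gamma$, by (3). The test then accepts with probability at least $2\gamma/3$. Repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. □

One rule per positive example always achieves zero training error in case (a). So the exponent $1-\gamma$ in (b) cannot be replaced by $1$.

## 4. Hardness Beyond Quasi-Polynomial Size

The target in Theorem 1 needs a separate rule for each tuple of colours. Its size is exponential in $M$, which forces $M$ and $d$ to be small. In this section we construct an encoding that a *single* rule reads almost perfectly. A conjunction of many encoded bits is then again a single rule, and $d$ can be far larger.

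A *constraint system* has variables over an alphabet $\Sigma$ and a list $E$ of constraints. Each constraint is a polynomial-time predicate of exactly $q$ distinct variables, some of which may be dummies. The *value* of the system is the largest fraction of constraints satisfied by one assignment.

We use the theorem of Dinur et al. (2015). A formula of length $N$ reduces in polynomial time to a constraint system with

$$|E|,|\Sigma|\le N^{O(1)},\qquad q\le(\log\log N)^{c_0},$$

whose value is $1$ if the formula is satisfiable and at most $N^{-c_1}$ otherwise. Here $c_0,c_1>0$ are absolute constants. The *sliding scale conjecture* (Bellare et al., 1993), in the form we need, asserts the same with $q$ constant.

Given a constraint system and an integer $g\ge q$, we define an encoding as follows. Its coordinates are the pairs $(e,t)$, where $e\in E$ and $t$ is a satisfying assignment to the variables of $e$. Let $\pi$ be the distribution of a uniformly chosen variable of a uniformly chosen constraint.

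- *Mark* each variable–symbol pair $(i,s)$ independently with probability $\pi(i)/g$.
- Let $u^1$ be $1$ at $(e,t)$ exactly when $(i,t_i)$ is marked for some variable $i$ of $e$.
- Choose $e^*\in E$ uniformly. Obtain $u^0$ from $u^1$ by setting all coordinates $(e^*,t)$ to $1$.

**Lemma 4.** *If the value is $1$, there is a rule $\psi$ such that $\psi(u^0)=0$ always, and $\psi(u^1)=1$ with probability at least $1-1/g$. If the value is at most $g^{-5q}$, the encoding is $(2/g)$-opaque.*

*Proof.* Let $w$ be an assignment satisfying every constraint. Let $\psi$ require the coordinate $(e,w|_e)$ to be $0$, for every $e\in E$. It fails on $u^0$ at $e^*$. It fails on $u^1$ only if some pair $(i,w_i)$ is marked, which has probability at most $\sum_i\pi(i)/g=1/g$.

Now let the value be at most $g^{-5q}$, and let $\phi$ be any rule. Note that $u^1\le u^0$ coordinatewise.

Suppose first that $\phi$ requires some coordinate $(e,t)$ to be $1$. It separates the pair only if $u^0$ is $1$ there, which has probability at most $1/g+1/|E|$. Since $t$ satisfies $e$, the value is at least $1/|E|$. Hence $1/|E|\le1/g$, and the probability is at most $2/g$.

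Otherwise $\phi$ only requires a set $Z$ of coordinates to be $0$. It separates the pair only if $\phi(u^1)=1$ and $e^*$ is *hit*, meaning that $Z$ contains a coordinate $(e^*,t)$. Define

$$L_i=\{t_i:(e,t)\in Z,\ i\text{ is a variable of }e\},\qquad \bar L=\sum_i\pi(i)\,|L_i| .$$

For $\phi(u^1)=1$ to hold, no pair $(i,s)$ with $s\in L_i$ may be marked. If $\bar L\ge g^2$, this has probability at most $\exp(-\bar L/g)\le 1/g$.

It remains to treat $\bar L<g^2$. Call a variable $i$ *heavy* if $|L_i|>g^4$. By Markov's inequality, heavy variables have $\pi$-mass at most $g^{-2}$. So at most a fraction $q/g^2\le1/g$ of the constraints contain one.

Give each variable an independent uniform symbol from its list, or an arbitrary symbol if the list is empty. A hit constraint with no heavy variable is then satisfied with probability at least $g^{-4q}$. Such constraints therefore form a fraction at most $g^{4q}g^{-5q}\le1/g$. In total, $e^*$ is hit with probability at most $2/g$. □

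We also need labelled distributions on which a few long conjunctions succeed and polynomials of low degree fail. The first comes from the theorem of Minsky & Papert (1969). Let $F$ be the disjunction of $d$ conjunctions, each of $4d^2$ distinct bits, with no bit shared between them. Then no polynomial of degree less than $d$ is positive where $F=1$ and negative where $F=0$.

**Lemma 5.** *Let $d\ge2$ and $M=4d^3$. In time $2^{O(M)}$ one can find a set $S\subseteq\{0,1\}^M$ with $|S|\le M^d$ such that every polynomial of degree less than $d$ mispredicts $F$ somewhere on $S$.*

*Proof.* Each point $z$ imposes the linear inequality $(2F(z)-1)P(z)\ge1$ on the coefficients of $P$. By the Minsky–Papert theorem, the full system is infeasible. Using linear programming, delete inequalities one at a time until a minimal infeasible subsystem remains, and let $S$ be its set of points. Helly's theorem gives $|S|\le1+\sum_{i<d}\binom Mi\le M^d$. A polynomial that predicted $F$ correctly on $S$ would satisfy this subsystem after a small shift and a rescaling. □

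The second distribution is a version of the dual polynomial of Špalek (2008); see also Bogdanov et al. (2016). Let $\mathbf 1$ denote the all-ones string.

**Lemma 6.** *Let $d\ge2$ and $M=d^3$. There are explicit distributions $\mu_+,\mu_-$ on $\{0,1\}^M$ with $\mu_+(\mathbf 1)\ge1-7/d$ and $\mu_-(\mathbf 1)=0$, under which every polynomial of degree less than $d$ has the same mean.*

*Proof.* The average of such a polynomial over the strings with exactly $w$ zeros is a polynomial $Q(w)$ of degree less than $d$. Take the $d$ nodes $w_0=1$ and $w_j=dj^2$ for $1\le j<d$. Lagrange interpolation gives

$$Q(0)=\sum_j\lambda_jQ(w_j),\qquad \lambda_j=\prod_{i\ne j}\frac{w_i}{w_i-w_j},\qquad\sum_j\lambda_j=1. \tag{5}$$

Here $\lambda_0>0$, and for $j\ge1$,

$$|\lambda_j|=\frac1{dj^2-1}\cdot\frac{2\,((d-1)!)^2}{(d-1-j)!\,(d-1+j)!}\le\frac4{dj^2}.$$

The negative coefficients thus have total magnitude $\nu\le7/d$.

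Move their terms to the left side of (5) and divide by $1+\nu$. Each side is now the mean of $Q$ under a distribution on the number of zeros. Placing the zeros uniformly at random, the left side defines $\mu_+$ and the right side defines $\mu_-$. Then $\mu_+(\mathbf 1)=1/(1+\nu)$ and $\mu_-(\mathbf 1)=0$. □

We can now state the main result.

**Theorem 2.** *Assume (H). There is an absolute constant $c$ such that, with*

$$\tau(n)=2^{\,n^{1/(\log\log n)^c}},$$

*none of the following learners exists, for any constants $C\ge1$ and $\gamma\in(0,1/2)$.*

*(i) A learner that runs in time $\tau(n)\,\epsilon^{-C}$ and returns an ensemble of error at most $\epsilon$, whenever the labels are given by a DNF with at most $n$ rules.*

*(ii) For any given convex loss, a learner that runs in time $\tau(n)$ and returns an ensemble of risk at most $1-\gamma$, whenever some single rule has error at most $\gamma$.*

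*(iii) A learner that runs in time $\tau(n)$ and returns a DNF of error at most $1/2-\gamma$, whenever the labels are given by a DNF with at most $n$ rules.*

*If the sliding scale conjecture also holds, the same is true with $\tau(n)=2^{n^{c'}}$, for some $c'>0$ that may depend on $C$ and $\beta$.*

*Proof.* We use the learner to decide a formula of length $N$, where $N$ is large.

*Parameters.* Reduce the formula to a constraint system. Fix $0<\beta'<\min(\beta,c_1/5)$ and put

$$g=\lfloor N^{\beta'/q}\rfloor,\qquad d=\lfloor g^{1/(4C+7)}\rfloor,\qquad R=\big\lceil 2^d(4d^{4d})^C\big\rceil .$$

Then $g\ge q$ and $N^{-c_1}\le g^{-5q}$, so Lemma 4 applies. Pad the encoding with zero coordinates so that $N\le n_0\le N^{O(q)}$. This affects neither conclusion of the lemma.

In all three parts we will have $M\le4d^3\le d^4$ and $k\le d^2$. Hence $N\le n\le N^{O(q)}$, and

$$d\ge n^{\Omega(1/(Cq^2))}. \tag{6}$$

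With $c=2c_0+1$ this gives $\tau(n)\le2^d$. If $q$ is constant, it gives $2^{n^{c'}}\le2^d$ for some $c'>0$.

*Unsatisfiable formulas.* Run Algorithm 1 with $\mu$ and $k$ as specified below. By Lemma 4 and (1), it accepts with probability at most

$$R\,(2d^6/g)^d\le2\cdot4^C\,(4/d)^d=o(1).$$

*Satisfiable formulas.* Let $\psi$ be the rule of Lemma 4. In every block, $\psi(u_{ji}^{z_i})\le z_i$. Equality holds throughout copy $j$ except with probability $M/g\le1/d$, independently for each copy.

Given a monotone DNF $F$ on $z$, replace each bit by the rule $\psi$ on the corresponding block, and take the disjunction over the $k$ copies. This gives a DNF $\tilde F$ with $k$ times as many rules as $F$. For every $z$,

$$\Pr_{\mathbf u}\big[\tilde F(X_{\mathbf u}(z))\ne F(z)\big]\le d^{-k}. \tag{7}$$

Suppose that $k=d^2$ and that $\mu$ is labelled by $F$. Since $R\,d^{-d^2}=o(1)$, with probability $1-o(1)$ all the examples drawn are also labelled by $\tilde F$. A DNF learner therefore meets its guarantee with respect to $\tilde F$ with probability $2/3-o(1)$. Its error on $\mathcal D$ exceeds that guarantee by at most $d^{-d^2}$.

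We now show in each part that a successful output has $\mathrm{col}(\mathcal W)$ bounded away from $1$.

*Part (i).* Take $M$, $F$ and $S$ from Lemma 5, and let $k=d^2$. Let $\mu$ be uniform on $S$ and labelled by $F$. The target $\tilde F$ has $d^3\le n$ rules. Set $\epsilon=1/(4d^{4d})$, so that the learner halts within $R$ steps. Whenever $\mathcal W$ collapses, the ensemble errs on some point of $S$. Hence

$$\mathrm{col}(\mathcal W)\,d^{-4d}\le\mathrm{err}(h)\le\epsilon+d^{-d^2}\le\tfrac12\,d^{-4d},$$

and $\mathrm{col}(\mathcal W)\le1/2$.

*Part (ii).* Take $M=d^3$ and $k=1$. Choose $y$ uniformly, and draw $z$ from the distribution $\mu_+$ or $\mu_-$ of Lemma 6 according to its sign. Let $F$ be the conjunction of all $M$ bits. Then $\tilde F$ is a single rule, and by (7) its error is at most $8/d\le\gamma$.

If $\mathcal W$ collapses under $\mathbf u$, Lemmas 1 and 6 give $\mathbb E[y\,h\mid\mathbf u]=0$. Jensen's inequality then gives $\mathbb E[l(y\,h)\mid\mathbf u]\ge l(0)=1$. The loss is nonnegative for all other keys. So the risk is at least $\mathrm{col}(\mathcal W)$, and a successful output has $\mathrm{col}(\mathcal W)\le1-\gamma$.

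*Part (iii).* Take $M=k=d^2$, and let $F$ be the conjunction of all bits. Let $z$ be $\mathbf 1$ with probability $1/2$, and otherwise a uniform string with exactly one zero. Label it by $F$. The target $\tilde F$ has $d^2\le n$ rules.

Suppose that the output DNF collapses. If it rejects $\mathbf 1$, its conditional error is at least $1/2$. Otherwise one of its rules accepts $\mathbf 1$. That rule depends on fewer than $d$ bits, so it also accepts at least a fraction $1-1/d$ of the negative points. Hence

$$\mathrm{col}(\mathcal W)\,(1-1/d)/2\le\mathrm{err}(h)\le1/2-\gamma+d^{-d^2},$$

and $\mathrm{col}(\mathcal W)\le1-\gamma$ for large $d$.

In each part, Algorithm 1 accepts satisfiable formulas with probability bounded below by a positive constant, and unsatisfiable ones with probability $o(1)$. A constant number of repetitions decides satisfiability. The total time is polynomial in $n$, $R$ and $2^M$, and so is at most $2^{O(d^3)}N^{O(q)}\le2^{O(N^{\beta'})}$. This contradicts (H). □

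## 5. Consequences for Rule Learners

REL asks for rules that are short as well as few. The hardness persists when the target meets both demands up to an almost polylogarithmic bound.

**Corollary 3.** *Assume (H). There is a function $\lambda(n)=(\log n)^{(\log\log\log n)^{O(1)}}$ such that none of the tasks in Theorem 2 can be solved in polynomial time, even if the target has at most $\lambda(n)$ rules with at most $\lambda(n)$ propositions each.*

*Proof.* Pad the examples in the proof of Theorem 2 with zeros, to $n'=2^{\lceil\sqrt d\rceil}$ attributes. Every polynomial in $n'$ is eventually at most $2^d$, so that proof applies unchanged. The number and length of the target's rules are at most $n$, and $n\le d^{O(Cq^2)}$ by (6). Finally, $d\le(\log_2n')^2$ and $\log\log N=O(\log\log d)$, so $q\le(\log\log\log n')^{O(1)}$. □

In particular, no choice of regularizer, hierarchy or search order gives a polynomial-time REL method whose hinge risk competes with that of the best single rule of length $\lambda(n)$. This is consistent with Jawanpuria et al. (2011), whose active set must contain $2^{\lambda(n)}$ conjunctions if it contains such a rule.

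Table 1 compares our bounds with classical algorithms that have the same type of output. Under (H) and the sliding scale conjecture, the complexity in each of its first three rows is $2^{n^{\Theta(1)}}$.

*Table 1.* Running times, omitting polynomial factors in $1/\epsilon$.

| Target | Output | Goal | Upper bound | Lower bound proved here |
|---|---|---|---|---|
| DNF | ensemble | error $\epsilon$ | $2^{\tilde O(n^{1/3})}$ (Klivans & Servedio, 2004) | $\tau(n)$ |
| one rule, with small noise | ensemble | hinge risk $1-\gamma$ | $2^{\tilde O(\sqrt n)}$ (Kalai et al., 2008) | $\tau(n)$ |
| DNF | DNF | error $1/2-\gamma$ | $2^{\tilde O(\sqrt n)}$ (Alekhnovich et al., 2008) | $\tau(n)$ |
| DNF | ensemble | error $1/2-\gamma$ | $2^{\tilde O(n^{1/3})}$ (Klivans & Servedio, 2004) | superpolynomial, if $\mathrm{NP}\ne\mathrm{RP}$ |

The last row is weaker than the others. Theorem 2(i) uses a very small $\epsilon$, and we do not obtain the bound $\tau(n)$ for general ensembles at constant classification error. The obstacle is that, under any distribution, a polynomial-size DNF is approximated to constant error by the sign of a polynomial of polylogarithmic degree (Aspnes et al., 1994).

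## 6. Conclusions

In the worst case, an efficient rule learner cannot do appreciably better than memorize its training set, even when very few rules explain the data. Quasi-polynomial time and unrestricted weights do not suffice to learn DNF by rule ensembles, or to compete with a single rule under a convex loss. General guarantees for REL must therefore assume more, such as very short rules, a hierarchy that is present in the target, or a restricted input distribution.

Our results concern learners that output rules and do not bound learners with other outputs. Two questions remain: closing the gap in the last row of Table 1, and proving the bound $2^{n^{\Omega(1)}}$ without the sliding scale conjecture.

## References

Alekhnovich, M., Braverman, M., Feldman, V., Klivans, A., and Pitassi, T. The complexity of properly learning simple concept classes. *JCSS*, 74(1), 2008.

Aspnes, J., Beigel, R., Furst, M., and Rudich, S. The expressive power of voting polynomials. *Combinatorica*, 14(2), 1994.

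Bach, F. High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844, 2009.

Bellare, M., Goldwasser, S., Lund, C., and Russell, A. Efficient probabilistically checkable proofs and applications to approximation. In *STOC*, 1993.

Bhattacharyya, A., Ghoshal, S., and Saket, R. Hardness of learning noisy halfspaces using polynomial thresholds. In *COLT*, 2018.

Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

Cohen, W. W. and Singer, Y. A simple, fast, and effective rule learner. In *AAAI*, 1999.

Daniely, A. and Shalev-Shwartz, S. Complexity theoretic limitations on learning DNF's. In *COLT*, 2016.

Dinur, I. and Safra, S. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5), 2004.

Dinur, I., Harsha, P., and Kindler, G. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In *STOC*, 2015.

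Feige, U. and Kilian, J. Zero knowledge and the chromatic number. *JCSS*, 57(2), 1998.

Feldman, V., Gopalan, P., Khot, S., and Ponnuswami, A. K. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 39(2), 2009.

Feldman, V., Guruswami, V., Raghavendra, P., and Wu, Y. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*, 41(6), 2012.

Friedman, J. H. and Popescu, B. E. Predictive learning via rule ensembles. *Annals of Applied Statistics*, 2(3), 2008.

Hirahara, S. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.

Jawanpuria, P., Nath, J. S., and Ramakrishnan, G. Efficient rule ensemble learning using hierarchical kernels. In *ICML*, 2011.

Kalai, A. T., Klivans, A., Mansour, Y., and Servedio, R. Agnostically learning halfspaces. *SIAM J. Comput.*, 37(6), 2008.

Khot, S. and Saket, R. Hardness of minimizing and learning DNF expressions. In *FOCS*, 2008.

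Klivans, A. and Servedio, R. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *JCSS*, 68(2), 2004.

Koch, C., Strassle, C., and Tan, L.-Y. Superpolynomial lower bounds for decision tree learning and testing. In *SODA*, 2023.

Krause, M. and Pudlák, P. On the computational power of depth-2 circuits with threshold and modulo gates. *Theoretical Computer Science*, 174, 1997.

Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.

Pitt, L. and Valiant, L. G. Computational limitations on learning from examples. *JACM*, 35(4), 1988.

Razborov, A. A. and Sherstov, A. A. The sign-rank of $\mathrm{AC}^0$. *SIAM J. Comput.*, 39(5), 2010.

Špalek, R. A dual polynomial for OR. arXiv:0803.4516, 2008.

Vapnik, V. N. and Chervonenkis, A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16(2), 1971.

Vardi, G. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

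Zuckerman, D. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.
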